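\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\rec}{r_{\mathrm{rec}}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\hY}{\widehat Y}
\newcommand{\Ue}{U_{\mathrm{exact}}}
\newcommand{\Um}{U_{\mathrm{meas}}}
\begin{document}
\title{Shortest Experiments Versus the Causal Oracle: A Filter, an Induction, and an Explicit Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Comparing the shortest stabilization experiments with the best ones takes little more than the Cayley--Hamilton theorem and the scalar S-lemma. Peregudin and Dinh proved that two fixed pulse sequences tolerate a constant fraction of the error level available to any plant-informed causal experiment. Their theorem covers controllable linear plants of fixed dimensions, with bounded spectral radius, a spectrum uniformly separated near the unit circle, and a fixed ratio of sensor to process error. We give a short proof of the whole theorem, including the success of its data-based procedure. The lower bound comes from filtering the record with the characteristic polynomial. The upper bound comes from removing the roots of the minimal polynomial one at a time. This induction also makes the oracle constant explicit and inversely proportional to the separation margin.
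\end{abstract}

\section{Introduction}
A noisy record supports a feedback design only if one controller works for all the models that could have produced it. An experiment can therefore be rated by the largest error level up to which all of its records have this property. One would expect plant knowledge and additional time to raise that level considerably.

The main theorem of Peregudin and Dinh~\cite[Thm.~5]{PD} identifies a large class of plants for which the gain is at most a constant factor. Let $\sigma$ be the least singular value of the controllability matrix. If the spectral radius is bounded, the shortest universal input sequences tolerate errors of order $\sigma$. If the spectrum is also separated near the unit circle, no experiment tolerates more than a multiple of $\sigma$. We prove both statements by direct estimates.

\subsection{Principal results}
The proof rests on two observations, and the second improves the bound.
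\begin{itemize}
\item \emph{A filtered pulse record starts and ends at zero.} Without errors, the characteristic polynomial cuts each pulse response off after $n$ steps. Geometric weights then make the successor data exactly four times smaller than the current data in every direction. This yields a Lyapunov matrix directly.
\item \emph{Roots can be removed one at a time.} For a certifiable error-free record, one inequality removes a root on either side of the unit circle, at the cost of its distance to the circle. The triangle inequality removes one of two roots at the cost of their mutual distance. An induction combines the two steps.
\item \emph{The oracle constant is explicit.} For fixed dimensions and spectral-radius bound, the oracle tolerance is at most a constant times $\sigma/b_\partial$, whenever the boundary margin $b_\partial$ of~\cite{PD} is positive.
\end{itemize}

\subsection{Related work and scope}
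The criterion, the pulse sequences, the procedure, and the theorem are those of~\cite{PD}, whose proof is the only earlier one we know. There, the lower bound combines rank characterizations, an exact description of the record margin through Petersen's lemma, a Lipschitz estimate from semidefinite duality, and compactness over normalized plants. The upper bound sorts the roots into three groups. It treats them by Parseval's identity, a contour integral, and a modal estimate, and recombines them with Chinese-remainder polynomials bounded by compactness. Of these ingredients only the modal estimate survives here, as the one-root case of the induction. The only cited result that our proof uses is the scalar S-lemma~\cite{PT}, which~\cite{PD} also needs.

We retain two ideas from~\cite{PD}: measuring directions through the controllability matrix, and using the zero initial state to compare current and successor data. Lemma~\ref{lem:sound}, which says that their procedure is sound, is also theirs. We reprove it along the same lines to keep the paper self-contained. Their earlier paper~\cite{PDs} finds exact scalar noise limits and uses rank-one alternative models along real eigenvectors.

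The setting is that of data informativity~\cite{inf}, with gains parametrized as in~\cite{DT}. Necessary matrix inequalities of the type~\eqref{eq:diss} are known from the matrix S-lemma~\cite{slem} and Petersen's lemma~\cite{pet}; we derive ours from rank-one alternatives. The filter adapts a classical principle: least-squares predictors of zero-padded sequences are stable~\cite{Mak,Mac}. It is also related to stabilization by finite Gramians~\cite{Kle}. Comparing root distances with distances to the circle is familiar from the Kreiss matrix theorem~\cite{RM}. We do not revisit the minimum-length and duration theorems of~\cite{PD}.

Section~\ref{sec:model} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} illustrates them. The Appendix contains all proofs.

\subsection{Notation}
Vector norms are Euclidean and matrix norms are operator norms. The letters $a,b,p,q$ denote \emph{row} vectors, and $\|q\|_Q^2=qQq^*$ for $Q\succeq0$. A dagger marks the Moore--Penrose inverse, a semicolon marks vertical stacking, and $\sigma_{\min}(E)=\min_{\|q\|=1}\|qE\|$. We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on $n$, $m$, and the spectral-radius bound $M$. The relation $f\asymp g$ means $f\lesssim g\lesssim f$.

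\section{Problem and robustness criterion}\label{sec:model}
The plant is real, with $n$ states and $m$ inputs:
\[
x_{t+1}=Ax_t+Bu_t+w_t,\quad \widetilde x_t=x_t+v_t,\quad x_0=0 .
\]
An experiment applies inputs with $\|u_t\|_\infty\le1$ for $0\le t<T$. The matrices $X,Y,U,W$ have columns $x_t,x_{t+1},u_t,w_t$ over this range. Put $V=[v_0\ \cdots\ v_T]$, and let $V_-$ and $V_+$ be its first and last $T$ columns. The \emph{record} consists of $\tX=X+V_-$, $\tY=Y+V_+$, and $U$. At level $\eps$ and error ratio $\kappa\ge0$, the admissible errors satisfy
\begin{equation}\label{eq:bounds}
\|W\|\le\delta_w=\eps\sqrt T,\qquad \|V\|\le\delta_v=\kappa\eps\sqrt T .
\end{equation}

A real pair $(A',B')$ is \emph{compatible} if it can produce the record from the zero state with errors $W',V'$ obeying~\eqref{eq:bounds}. For exact states ($\kappa=0$), this means $\|Y-A'X-B'U\|\le\delta_w$. A \emph{certificate} is a real gain $K$ and a real matrix $P\succ0$ with $D^\top PD\prec P$ for $D=A'+B'K$ and every compatible pair. Equivalently,
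\begin{equation}\label{eq:lyap}
\|P^{1/2}DP^{-1/2}\|<1,\quad\text{or}\quad DP^{-1}D^\top\prec P^{-1}.
\end{equation}

\subsection{Tolerances}
A level is \emph{certified} if each record that the true plant can produce at that level has a certificate. The \emph{tolerance} of an experiment is the supremum of all $e$ for which every level in $[0,e)$ is certified. The \emph{causal oracle tolerance} $\Gamma(A,B)$ is the supremum of the exact-state tolerances over all durations and all deterministic causal input policies. Both may be chosen with knowledge of $(A,B)$.

The shortest universal sequences of~\cite{PD} are
\begin{align*}
\Ue&:\ u_{jn}=e_{j+1}, & T&=mn+1,\\
\Um&:\ u_{j(n+1)}=e_{j+1}, & T&=m(n+1),
\end{align*}
where $0\le j<m$ and the remaining inputs vanish. Let $E_{\mathrm{exact}}$ be the tolerance of $\Ue$ with exact states, and $E^\kappa_{\mathrm{meas}}$ that of $\Um$ at ratio $\kappa$.

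\subsection{Controllability scale and boundary margin}
Throughout, $(A,B)$ is controllable with spectral radius $\rho(A)\le M$, and
\[
\cC=[B\ AB\ \cdots\ A^{n-1}B],\quad \sigma=\sigma_{\min}(\cC),\quad \gamma=(1+M)^n .
\]
Write $\det(zI-A)=\sum_{k=0}^nc_kz^{n-k}$, so that $c_0=1$ and $\sum_k|c_k|\le\gamma$. Cayley--Hamilton gives $\|qA^nB\|\le(\gamma-1)\|q\cC\|$. Hence every complex row satisfies
\begin{equation}\label{eq:basic}
\sigma\|q\|\le\|q\cC\|,\quad \|qB\|\le\|q\cC\|,\quad \|qA\cC\|\le\gamma\|q\cC\|.
\end{equation}
The last bound takes the place of a bound on $\|A\|$.

Let $\lambda_1,\ldots,\lambda_d$ be the roots of the minimal polynomial of $A$, listed with multiplicity. The \emph{boundary margin} multiplies the distances from a point of the circle to all roots but the nearest, and takes the worst point:
\begin{equation}\label{eq:margin}
b_\partial(A)=\min_{|z|=1}\ \max_{1\le\ell\le d}\ \prod_{j\ne\ell}|z-\lambda_j| .
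\end{equation}
Empty products equal one.

\section{Robustness of the shortest experiments}\label{sec:main}
\subsection{The data-based procedure}\label{sec:proc}
We first recall the procedure of~\cite[Sec.~IV-A]{PD}. The \emph{record margin} $\rec(X,Y)$ is the largest $r\ge0$ for which some $H\succeq0$ satisfies
\begin{equation}\label{eq:rec}
\|aX+bY\|^2+\|b\|_H^2\ge\|a\|_H^2+r^2\|a\|^2
\end{equation}
for all real rows $a,b$. This is a semidefinite program in $(H,r^2)$. Its feasible set contains zero and is closed and bounded (take $b=0$), so the maximum exists.

\emph{Step 1: normalize.} Find an invertible $S$ with $SS^\top=\tX\tX^\top$. Multiply $\tX$ and $\tY$ on the left by $S^{-1}$, and multiply $\delta_w$ and $\delta_v$ by $\|S^{-1}\|$. The next two steps use these new values.

\emph{Step 2: fit.} For exact states, put $\hY=\tY$ and $\eta=\delta_w$. For measured states, put $Z=[\tX;U]$ and
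\begin{gather*}
[\widehat A\ \widehat B]=\tY Z^\dagger,\qquad \hY=\tY Z^\dagger Z,\\
\sigma_\perp=\sigma_{\min}\bigl(\tX(I-U^\dagger U)\bigr)=\min_{\|q\|=1}\min_p\|q\tX+pU\|.
\end{gather*}
Require $\delta_v<\sigma_\perp$, and set
\[
\eta=\frac{\delta_w+(1+\|\widehat A\|)\delta_v}{1-\delta_v/\sigma_\perp}.
\]

\emph{Step 3: test.} Require $\eta<r:=\rec(\tX,\hY)$. With an optimizer $H_*$ of~\eqref{eq:rec}, put $s=(r^2-\eta^2)/2$, $H=H_*+sI$, $Q=H+\eta^2I$, and
\[
\Xi=\begin{bmatrix}\tX&0\\ \hY&H^{1/2}\end{bmatrix},\qquad
\begin{bmatrix}\Theta\\ \Psi\end{bmatrix}=\Xi^\dagger\begin{bmatrix}I\\0\end{bmatrix}.
\]
Return $K=U\Theta S^{-1}$ and $P=S^{-\top}Q^{-1}S^{-1}$.

The procedure \emph{succeeds} if $S$ exists and the stated requirements hold.

\begin{lemma}[Soundness~\cite{PD}]\label{lem:sound}
If the procedure succeeds, then $(K,P)$ is a certificate for the record.
\end{lemma}

\subsection{A filter and a root-removal inequality}
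The first new ingredient concerns the pulse sequences.

\begin{lemma}[Filtered pulse records]\label{lem:filter}
Let $X^0,Y^0$ be the error-free data of $\Ue$ or $\Um$. There is an invertible $T\times T$ matrix $F$, with $\|F\|=1$ and $\|F^{-1}\|\lesssim1$, such that every real row $q$ satisfies
\begin{equation}\label{eq:filter}
\|qY^0F\|=\tfrac14\|qX^0F\|,\qquad \|qX^0\|\asymp\|q\cC\| .
\end{equation}
For $\Um$, also $\|qX^0+pU\|\gtrsim\|q\cC\|$ for all real rows $q,p$.
\end{lemma}

\emph{Proof idea.} For $n=2$ and $m=1$, the states are $0,B,AB,A^2B$. Filtering by the characteristic polynomial turns them into $0,B,(A+c_1I)B,0$. The current and successor blocks now have the same nonzero columns, one position apart. Weighting column $t$ by $4^t$ converts this shift into the factor $1/4$. The filter depends on the plant, but it serves only to show that the test in Step~3 is passed.

The second ingredient applies to every experiment.

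\begin{lemma}[Removing one root]\label{lem:root}
Suppose that an error-free record $(X,Y,U)$, started at $x_0=0$, has a certificate for exact states and $\delta_w=\delta$. Let $\Lambda$ be either $\{|\lambda|\le1-g\}$ with $g\ge0$, or $\{|\lambda|\ge1+g\}$ with $g>0$. Then there is a seminorm $N$ on complex rows such that, for all $q$ and all $\lambda\in\Lambda$,
\begin{equation}\label{eq:root}
\max\bigl\{\tfrac12\delta\|q\|,\ gN(q)\bigr\}\le N\bigl(q(A-\lambda I)\bigr)+\|qBU\| .
\end{equation}
\end{lemma}

\emph{Proof idea.} Inside the circle, $N(q)$ is the size of the recorded signal $qX$. Outside, it is a multiple of the Lyapunov norm supplied by the certificate. The first entry of the maximum passes from $\delta\|q\|$ to $N$ and removes a root without losing a factor $g$. This is why one root is left out of~\eqref{eq:margin}.

\subsection{Comparison with the oracle}
\begin{theorem}[Pulse sequences and the causal oracle]\label{thm:main}
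Fix $n,m\ge1$ and $M\ge0$.

\emph{(i)} There is $\alpha=\alpha(n,m,M)>0$ such that, for every controllable real pair with $\rho(A)\le M$ and every $\kappa\ge0$,
\[
E_{\mathrm{exact}}\ge\alpha\sigma,\qquad E^\kappa_{\mathrm{meas}}\ge\frac{\alpha\sigma}{\max\{1,\kappa\}} .
\]
At all levels below these lower bounds, the procedure of Section~\ref{sec:proc} succeeds on every record that the plant can produce.

\emph{(ii)} Every such pair with $b_\partial(A)>0$ satisfies
\begin{equation}\label{eq:oracle}
\Gamma(A,B)\le2\sqrt m\,(12\gamma)^{d-1}\,\frac{\sigma}{b_\partial(A)} .
\end{equation}
In particular, $b_\partial(A)\ge b_0>0$ implies $\Gamma(A,B)\le\sqrt m\,\beta\sigma$ with $\beta=2\bigl(12(1+M)^n\bigr)^{n-1}/b_0$.
\end{theorem}

This is~\cite[Thm.~5]{PD}, with a formula for $\beta$.

\emph{Proof idea.} For~(i), errors that are small compared with $\sigma$ degrade the factor $1/4$ in~\eqref{eq:filter} to at most $1/2$. The Gramian of the filtered data then satisfies~\eqref{eq:rec}. For~(ii), compare the diameter of a set of roots with its distance to the circle. If the distance is larger, the roots lie on one side, and Lemma~\ref{lem:root} removes them all. Otherwise the triangle inequality removes one of the two roots that are farthest apart. The accumulated costs are the factors of $b_\partial$, up to constants.

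\section{Examples}\label{sec:ex}
\subsection{A Jordan block on either side of the circle}
Let $A=\left[\begin{smallmatrix}\lambda&\mu\\0&\lambda\end{smallmatrix}\right]$ and $B=e_2$, with $\mu\ne0$ and $g=\bigl||\lambda|-1\bigr|>0$. The row $q=e_1^\top$ has $qB=0$. The row $q_1=q(A-\lambda I)=\mu e_2^\top$ is a left eigenvector. Two applications of~\eqref{eq:root} give
\[
\tfrac12\delta\le N(q_1)\le\|q_1BU\|/g\le|\mu|\sqrt T/g .
\]
Hence $\Gamma\le2|\mu|/g$, by the same calculation for stable and unstable $\lambda$.

\subsection{Slow actuation}
Let $A=\operatorname{diag}(1-h,1-2h)$ and $B=[1;1]$, with $h\downarrow0$. Then $b_\partial(A)=2h$ and $\sigma\asymp h$, while $\Gamma$ stays bounded away from zero by~\cite[Thm.~7]{PD}. Thus~\eqref{eq:oracle} has the correct order on this family. The factor $1/b_0$ in $\beta$ cannot be replaced by one of smaller order, even for $n=2$. This remark plays no part in the proofs.

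\section{Conclusions}
Both halves of the comparison follow from a polynomial that annihilates $A$. Applied to a pulse record, it produces a contraction and hence a certificate. Applied to a state direction, factor by factor, it limits what any experiment can certify. The resulting oracle bound has the right dependence on the boundary margin. We have not tried to optimize its dependence on $n$ and $M$.

\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:sound}}
A compatible pair $(A',B')$ becomes the compatible pair $(S^{-1}A'S,S^{-1}B')$ after Step~1. It therefore suffices to show that $(U\Theta,Q^{-1})$ is a certificate in the normalized coordinates. Fix a compatible pair there, and put $E=\hY-A'\tX-B'U$.

We claim that $\|E\|\le\eta$. For exact states this is the definition of compatibility. For measured states,
\[
E=(\widehat A-A')\tX+(\widehat B-B')U=(W'+V'_+-A'V'_-)Z^\dagger Z .
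\]
The first expression gives $\|A'-\widehat A\|\le\|E\|/\sigma_\perp$. The second then gives $\|E\|\le\delta_w+(1+\|\widehat A\|+\|E\|/\sigma_\perp)\delta_v$, which rearranges to the claim.

By~\eqref{eq:rec}, $\Xi\Xi^\top\succeq\operatorname{diag}(Q,0)+sI$ with $s>0$. So $\Xi$ has full row rank, and
\[
\tX\Theta=I,\qquad \hY\Theta=-H^{1/2}\Psi,\qquad \|[\Theta;\Psi]Q^{1/2}\|<1 .
\]
The closed-loop matrix is
\[
D=A'+B'U\Theta=(\hY-E)\Theta=-[E\ \ H^{1/2}]\,[\Theta;\Psi].
\]
Since $EE^\top+H\preceq Q$, we obtain $\|Q^{-1/2}DQ^{1/2}\|<1$, which is~\eqref{eq:lyap}. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}
Let $J$ be the $T\times T$ matrix with ones on the superdiagonal and zeros elsewhere. Define
\[
F_0=\Bigl(\sum_{k=0}^nc_kJ^k\Bigr)\operatorname{diag}(1,4,\ldots,4^{T-1}),\qquad F=\frac{F_0}{\|F_0\|}.
\]
The matrix $F_0$ is triangular, with bounded entries and diagonal entries at least one. Thus $\|F_0\|,\|F_0^{-1}\|\lesssim1$. Put $\xi_t=\sum_{k=0}^nc_kx^0_{t-k}$, where $x^0_t=0$ for $t\le0$. Column $t$ of $X^0F_0$ is $4^t\xi_t$, and column $t$ of $Y^0F_0$ is $4^t\xi_{t+1}$.

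A pulse $e_j$ at time $\tau$ contributes to $\xi_{\tau+i}$ the vector
\begin{equation}\label{eq:horner}
(A^{i-1}+c_1A^{i-2}+\cdots+c_{i-1}I)Be_j,\qquad 1\le i\le n .
\end{equation}
For $i>n$ it contributes nothing, by Cayley--Hamilton. For both sequences, the $m$ windows $\{\tau+1,\ldots,\tau+n\}$ are disjoint subsets of $\{1,\ldots,T-1\}$. Hence $\xi_0=\xi_T=0$, and shifting the summation index gives
\[
\|qY^0F_0\|^2=\sum_{t=1}^{T}16^{t-1}|q\xi_t|^2=\tfrac1{16}\|qX^0F_0\|^2 .
\]
The vectors~\eqref{eq:horner} are the columns of $[Be_j\ \cdots\ A^{n-1}Be_j]$ times a unit triangular matrix with bounded entries. Therefore $\|qX^0\|\asymp\|qX^0F_0\|\asymp\|q\cC\|$.

For $\Um$, the time $\tau$ of the pulse $e_j$ lies in no window, and there is no other pulse in the preceding $n$ steps. Entry $\tau$ of $(qX^0+pU)F_0$ is therefore $4^\tau pe_j$. It follows that $\|pU\|=\|p\|\lesssim\|qX^0+pU\|$. The triangle inequality now gives $\|qX^0\|\lesssim\|qX^0+pU\|$. \qed

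\subsection{Proof of Theorem~\ref{thm:main}(i)}
Fix an admissible record of either sequence, and put $\zeta=\max\{\delta_w,\delta_v\}/\sigma$. We begin in the original coordinates. Each column $e$ of $W$ or $V$ satisfies, by~\eqref{eq:basic},
\[
|qA^ke|\le\zeta\sigma\|qA^k\|\le\zeta\gamma^k\|q\cC\|.
\]
Since $\widetilde x_t-x^0_t=v_t+\sum_{k<t}A^kw_{t-1-k}$ and $T\le m(n+1)$,
\[
\|q(\tX-X^0)\|+\|q(\tY-Y^0)\|\lesssim\zeta\|q\cC\|.
\]
The fitted row $q\hY$ is either $q\tY$ or its orthogonal projection onto the row space of $[\tX;U]$, a space that Step~1 does not change. That space contains $q(A\tX+BU)$, so
\[
\|q(\tY-\hY)\|\le\|q(\tY-Y^0)-qA(\tX-X^0)\|\lesssim\zeta\|q\cC\| .
\]
Once $\zeta$ is below a constant depending only on $n,m,M$, Lemma~\ref{lem:filter} therefore gives $\|q\tX\|\asymp\|q\cC\|$ and
\begin{equation}\label{eq:noisy}
\|q\hY F\|\le\tfrac12\|q\tX F\|,\qquad \|q\tX+pU\|\gtrsim\|q\tX\| .
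\end{equation}
The second bound is asserted, and needed, only for $\Um$.

Thus $S$ exists, and $\|qS\|=\|q\tX\|\gtrsim\sigma\|q\|$ shows that the normalized error bounds are $\lesssim\zeta$. Pass to the normalized coordinates. There~\eqref{eq:noisy} still holds, and $\|q\tX\|=\|q\|$. With $G=\tX F$,
\[
\|aG\|\le\|a\tX+b\hY\|+\tfrac12\|bG\| ,
\]
and squaring gives $\|a\tX+b\hY\|^2+\tfrac14\|bG\|^2\ge\tfrac12\|aG\|^2$. Also $\|aG\|\ge\|a\|/\|F^{-1}\|$. Hence $H=GG^\top/4$ satisfies~\eqref{eq:rec} with $r=1/(2\|F^{-1}\|)$, so $\rec(\tX,\hY)\gtrsim1$.

For exact states, $\eta=\delta_w\lesssim\zeta$. For measured states, \eqref{eq:noisy} gives $\sigma_\perp\gtrsim1$ and
\[
\sigma_\perp\|\widehat A\|\le\|\widehat A\tX+\widehat BU\|=\|\hY\|\le\tfrac12\|F^{-1}\|\lesssim1 .
\]
So for small $\zeta$ we have $\delta_v\le\sigma_\perp/2$ and again $\eta\lesssim\zeta$.

The procedure consequently succeeds whenever $\zeta<\zeta_0$, for some $\zeta_0(n,m,M)>0$. By Lemma~\ref{lem:sound} it returns a certificate. Since $\zeta=\max\{1,\kappa\}\eps\sqrt T/\sigma$, we may take $\alpha=\zeta_0/\sqrt{m(n+1)}$. \qed

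\subsection{Proof of Lemma~\ref{lem:root}}
We use the scalar S-lemma~\cite{PT} in the following form. Let $f_1,f_2$ be real quadratic forms, with $f_1$ positive somewhere. If $f_2\ge0$ wherever $f_1\ge0$, then $f_2\ge\theta f_1$ everywhere for some $\theta\ge0$.

Let $(K,P)$ be the certificate. Suppose real rows $a,b$ satisfy $\|bY-aX\|<\delta\|b\|$. Put $b^\dagger=b^\top/\|b\|^2$ and
\[
A'=A+b^\dagger(a-bA),\qquad B'=B-b^\dagger bB .
\]
This pair has residual $b^\dagger(bY-aX)$, so it is compatible. Since $b(A'+B'K)=a$, \eqref{eq:lyap} gives $\|a\|_{P^{-1}}<\|b\|_{P^{-1}}$. The S-lemma therefore applies to
\[
f_1=\|a\|_{P^{-1}}^2-\|b\|_{P^{-1}}^2,\qquad f_2=\|bY-aX\|^2-\delta^2\|b\|^2 .
\]
With $Q=\theta P^{-1}\succeq0$, it yields
\begin{equation}\label{eq:diss}
\delta^2\|b\|^2+\|a\|_Q^2\le\|b\|_Q^2+\|bY-aX\|^2 .
\end{equation}
Adding the inequalities for real and imaginary parts extends~\eqref{eq:diss} to complex rows. Now fix $q$ and $\lambda\in\Lambda$, and put $q'=q(A-\lambda I)$.

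\emph{Inside the circle.} Take $N(q)=\|qX\|$, and let $s$ be the right side of~\eqref{eq:root}. Since $qY-\lambda qX=q'X+qBU$, we have $\|qY-\lambda qX\|\le s$. Since $x_0=0$, we have $\|qX\|\le\|qY\|$. Together these give
\[
gN(q)\le(1-|\lambda|)\|qX\|\le s .
\]
Let $z$ be a point of the unit circle nearest to $\lambda$. For $(a,b)=(zq,q)$ the $Q$-terms in~\eqref{eq:diss} cancel, and
\[
\delta\|q\|\le\|qY-zqX\|\le s+(1-|\lambda|)\|qX\|\le2s .
\]

\emph{Outside the circle.} Take $N(q)=\|q\|_Q/\sqrt g$. For $(a,b)=(qA,q)$, inequality~\eqref{eq:diss} reads
\[
\delta^2\|q\|^2+\|qA\|_Q^2\le\|q\|_Q^2+\|qBU\|^2 .
\]
From $\lambda q=qA-q'$ we get $(1+g)\|q\|_Q\le\|qA\|_Q+\|q'\|_Q$. By Cauchy--Schwarz, this implies
\[
(1+g)\|q\|_Q^2\le\|qA\|_Q^2+\|q'\|_Q^2/g .
\]
The sum of the last two displays is $\delta^2\|q\|^2+g^2N(q)^2\le N(q')^2+\|qBU\|^2$, which implies~\eqref{eq:root}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
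Fix a duration, a causal policy, and a certified level $\eps$. The error-free run is admissible, so Lemma~\ref{lem:root} applies to it with $\delta=\eps\sqrt T$. By~\eqref{eq:basic} and $\|U\|\le\sqrt{mT}$,
\begin{equation}\label{eq:cost}
\|qBU\|\le\sqrt{mT}\,\|q\cC\|,\quad \|q(A-\lambda_jI)\cC\|\le2\gamma\|q\cC\| .
\end{equation}
Put $g_j=\bigl||\lambda_j|-1\bigr|$, and note that $g_j\le\gamma$.

\emph{Claim.} Let $R\subseteq\{1,\ldots,d\}$ have $k\ge1$ elements, and let $q\prod_{j\in R}(A-\lambda_jI)=0$. Then some $i\in R$ satisfies
\begin{equation}\label{eq:claim}
\eps\|q\|\prod_{j\in R\setminus\{i\}}\!\bigl(g_i+|\lambda_i-\lambda_j|\bigr)\le2\sqrt m\,(12\gamma)^{k-1}\|q\cC\| .
\end{equation}

We use induction on $k$. Let $g=\min_{j\in R}g_j$ and $\Delta=\max_{i,j\in R}|\lambda_i-\lambda_j|$. For every choice of $i$, each factor in~\eqref{eq:claim} is at most $g+2\Delta$.

\emph{Case 1: $k=1$ or $\Delta<g$.} The roots indexed by $R$ all lie in one of the two sets $\Lambda$ of Lemma~\ref{lem:root}. Starting from $q_0=q$, multiply by the $k$ matrices $A-\lambda_jI$ in turn to obtain $q_1,\ldots,q_k=0$. Then~\eqref{eq:root} gives
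\begin{align*}
\tfrac12\delta\|q\|&\le N(q_1)+\|q_0BU\|,\\
gN(q_\ell)&\le N(q_{\ell+1})+\|q_\ell BU\|,\qquad1\le\ell<k .
\end{align*}
Multiply the inequality containing $\|q_\ell BU\|$ by $g^{k-1-\ell}$, with $0^0=1$, and add. The $N$-terms cancel, and~\eqref{eq:cost} leaves
\[
\tfrac12g^{k-1}\eps\|q\|\le\sqrt m\,k(2\gamma)^{k-1}\|q\cC\| .
\]
Each factor in~\eqref{eq:claim} is at most $3g$, and $k\le2^{k-1}$. So~\eqref{eq:claim} holds for any $i\in R$.

\emph{Case 2: $k\ge2$ and $\Delta\ge g$.} Choose distinct $\ell,\ell'\in R$ with $|\lambda_\ell-\lambda_{\ell'}|=\Delta$. The rows $q(A-\lambda_\ell I)$ and $q(A-\lambda_{\ell'}I)$ differ by a row of norm $\Delta\|q\|$. One of them, say $q'=q(A-\lambda_\ell I)$, therefore satisfies $\Delta\|q\|\le2\|q'\|$. The induction hypothesis for $q'$ and $R\setminus\{\ell\}$ supplies an index $i$. The one missing factor is at most $3\Delta$, so
\[
\|q\|\bigl(g_i+|\lambda_i-\lambda_\ell|\bigr)\le6\|q'\|,\qquad \|q'\cC\|\le2\gamma\|q\cC\| .
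\]
The constant grows by the factor $12\gamma$, and the claim follows.

Finally, take $R=\{1,\ldots,d\}$ and a unit row $q$ with $\|q\cC\|=\sigma$. The claim applies because the minimal polynomial annihilates $A$. Let $z$ be a point of the unit circle nearest to $\lambda_i$. Then $|z-\lambda_j|\le g_i+|\lambda_i-\lambda_j|$ for every $j$, and the smallest of these upper bounds is the one with $j=i$. By~\eqref{eq:margin}, $b_\partial(A)$ is thus at most the product in~\eqref{eq:claim}. Hence
\[
\eps\,b_\partial(A)\le2\sqrt m\,(12\gamma)^{d-1}\sigma .
\]
The supremum over certified levels, policies, and durations gives~\eqref{eq:oracle}, and $d\le n$ gives the stated $\beta$. \qed

\end{document}
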